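\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\sinit}{s_{\mathit{init}}}
\newcommand{\qinit}{q_{\mathit{init}}}
\newcommand{\Sh}{\mathrm{Sh}_{\epsilon,\mu}(\M)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}

\title{Probabilistic Shields of Nearly Quadratic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic shield turns a constrained Reinforcement Learning problem into an unconstrained one in which every policy is safe. The known shields that also preserve optimality add a real-valued safety level to the state, so they have uncountably many states. We determine, up to logarithmic factors, how many states are needed. Consider a Markov Decision Process (MDP) with $n$ states, a fixed number of undiscounted probabilistic avoidance constraints with a fixed Slater margin, and a fixed accuracy $\epsilon$. We construct a shield with $n^2\polylog n$ states that is exactly safe, and $\epsilon$-optimal for all rewards, all discount factors and all choices of terminal states at once. Thus the size does not depend on the horizon, and the exponent $2$ does not depend on the number of constraints. For one constraint, $O(n^2)$ states suffice and no Slater condition is needed. Conversely, on some MDPs with one constraint, every shield with these guarantees has $\Omega(n^2/\log^3 n)$ states. Our main tool is a grid in $\R^k$, with only $N\polylog N$ points per unit ball, on which every bounded martingale with $N$ values can be tracked forever by another martingale.
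\end{abstract}

\section{Introduction}
A Reinforcement Learning (RL) agent learns by trying actions, and in many applications some of these trials are dangerous. A \emph{shield} \cite{Alshiekh} restricts the agent so that whatever it does is safe. When unsafe states must be avoided surely, it is enough to delete actions, and the shielded MDP is no larger than the original one. When they must be avoided with a given probability, deleting actions loses reward. Hamel-De le Court, Belardinelli and Goodall \cite{HBG} overcame this by adding to the state a \emph{safety level}, which the agent divides among the possible successor states. Their shield is safe, preserves the optimal reward, and is built without knowing the reward. However, it has uncountably many states, and they point to its size as a possible cause of slow learning. How large does a probabilistic shield have to be?

\paragraph{Contributions.}
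There are two obstacles to a small shield. The constraint is undiscounted and the reward horizon is arbitrary, so errors made in rounding the safety level accumulate over arbitrarily long runs. Moreover, with $k$ constraints the safety level is a vector, and rounding each coordinate separately raises the number of levels to the power $k$. We remove both obstacles. For an MDP with $n$ states, and for fixed $k$, accuracy and Slater margin, our results are the following.
\begin{enumerate}
\item We construct a shield with $O(n^2(\log n)^{k^2-1})$ states, all of whose policies satisfy the $k$ constraints exactly. This one shield is near-optimal for every reward, discount factor and set of terminal states (Theorems \ref{thm-safe} and \ref{thm-opt}).
\item We show that the shield lets the agent follow any bounded-memory policy that has a small safety margin, forever, with high probability (Theorem \ref{thm-perm}).
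\item We show that the exponent $2$ is optimal among all finite shields, whether or not they are based on safety levels (Theorem \ref{thm-lower}).
\item We prove a tracking theorem for processes with finitely many values, on which the construction rests (Theorem \ref{thm-grid}).
\end{enumerate}
To our knowledge, no shield of polynomial size was known to be safe and near-optimal at all horizons, even for $k=1$. After the preliminaries we state the problem, outline the method, and give the shield and its guarantees. We then turn to lower bounds. All proofs are in the appendix.

\subsection{Related Work}
\paragraph{Shielding.}
Shields were introduced in RL by \cite{Alshiekh}. The probabilistic shields of \cite{Jansen} add no states, but do not bound the overall probability of a violation. Heck et al.\ \cite{Heck} show that a shield which sees only the history and the agent's action distributions cannot in general be both safe and maximally permissive. The shield of \cite{HBG} escapes this because the agent also chooses safety levels. We take from \cite{HBG} this mechanism and its safety argument. It has been extended to learned critics \cite{ProSh} and to robust MDPs \cite{Robust}, in both cases with one real-valued level.

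\paragraph{Linear Programming-based approaches.}
Constrained MDPs and multi-objective reachability are classically solved by Linear Programming \cite{Altman,EKVY}, or by value iteration on weighted sums of the objectives \cite{FKP}. We use weighted sums to obtain backup policies. Constraints with different discount factors are studied in \cite{FS}. These methods compute a policy for given objectives, whereas a shield is fixed before the reward is known.

\paragraph{State augmentation techniques.}
Budgets chosen by the agent appear in \cite{PM,BL}. McMahan \cite{McMahan} rounds such budgets to obtain polynomial-time bicriteria approximations for finite horizons and a fixed number of constraints. His grid is a product grid whose resolution depends on the horizon. Lotteries over finitely many promised vectors are used to build strategies in \cite{CKSW}, and unbiased random rounding underlies dual quantization \cite{PW}. We also borrow the replacement of time by a random clock (see \cite{Carr}), and the use of a convex function to show that a non-degenerate martingale spends little time in a set of small volume, which is the idea of the Alexandrov--Krylov estimate \cite{Krylov}.

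\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, $\mathbb B(x,r)$ for a closed ball, and $\one$ for the all-ones vector. Inequalities between vectors and the product $\odot$ are coordinatewise, and $\log=\log_2$. The symbol $C_k$ denotes constants that depend only on $k$.

\paragraph{Markov Decision Processes.}
We fix a finite MDP $\M=\langle S,A,P,\sinit\rangle$ with known transition function $P$ and $n=|S|\ge2$. Policies may be randomized and history-dependent. A policy has \emph{memory $\mu$} if it can be run with a memory taking $\mu$ values, as follows. The initial memory is drawn at random, the action is drawn given the state and the memory, and the next memory is drawn given the memory and the last transition. The state and the memory then form a homogeneous Markov chain with at most $n\mu$ states.

\paragraph{Reinforcement Learning.}
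A \emph{task} consists of a reward $R:S\to[0,1]$, a discount factor $\gamma\in(0,1)$, and a set $T\subseteq S$ of terminal states. With $\tau_T$ the time of the first visit to $T$, the return of a policy is
\[
J(\pi)=(1-\gamma)\,\E_\pi\sum_{t<\tau_T}\gamma^tR(s_t)\in[0,1].
\]
Terminal states end the collection of reward, but not the obligation to be safe.

\paragraph{Probabilistic Reachability Goals.}
We are given unsafe sets $U_1,\dots,U_k\subseteq S$ and thresholds $p\in[0,1]^k$. We assume that no transition leaves any $U_i$. This is achieved by recording which sets have been visited, which multiplies $n$ by at most $2^k$. The \emph{risk} $\rho^\pi_i(s)$ is the probability of reaching $U_i$ from $s$ under $\pi$, and $\pi$ is \emph{safe} if $\rho^\pi(\sinit)\le p$. Let
\[
\beta_i(s)=\min_\pi\rho_i^\pi(s),\qquad d_i=p_i-\beta_i(\sinit).
\]
We assume $d_i>0$ for all $i$. (If $d_i=0$, constraint $i$ is enforced exactly by deleting the actions that increase the expectation of $\beta_i$.) A policy has \emph{margin} $\zeta$ if $\rho^\pi(\sinit)\le p-\zeta d$. Up to the constant $1_{U_i}(s)$, the risk $\rho_i^\pi(s)$ is the expected number of transitions entering $U_i$, so the following standard result applies to weighted sums of risks.

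\begin{fact}[{\cite[Theorem 7.1.9]{Puterman}}]\label{fact}
Consider a finite MDP with real rewards, in which the expected sum of the absolute rewards is finite from every state under every policy. Then some deterministic memoryless policy maximizes the expected total reward from all states simultaneously.
\end{fact}

\section{Finite Probabilistic Shielding}
\subsection{Problem Statement}
\begin{definition}[Finite shield]\label{def-finite}
A \emph{finite shield} for $\M$ consists of a finite set $Q$, a map $\sigma:Q\to S$, an initial state $\qinit$ with $\sigma(\qinit)=\sinit$, and for each $q\in Q$ a nonempty polytope $D(q)$ of moves. A \emph{move} at $q$ is a distribution of a pair $(a,q')\in A(\sigma(q))\times Q$ under which, given $a$, the state $\sigma(q')$ has law $P(\sigma(q),a)$.
\end{definition}

A policy of the shield chooses a move in $D(q_t)$ given the history $q_0a_0\cdots q_t$. Through $\sigma$, it induces a policy of $\M$. With the vertices of the polytopes as actions, the shield is an ordinary finite MDP.

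\begin{definition}
A shield is \emph{safe} if all its policies are safe. It is \emph{$\epsilon$-optimal} for a task if one of its policies has return at least $J^\star-\epsilon$, where $J^\star$ is the supremum of $J$ over the safe policies of $\M$.
\end{definition}

For $k=1$ and $T=\emptyset$, $J^\star$ is the normalized value of the Reachability-Constrained Optimization Problem of \cite{HBG}. We look for a safe shield with as few states as possible that is $\epsilon$-optimal for every task.

\subsection{Method Overview}
As in \cite{HBG}, every state of the shield carries a level, and no move may increase the expected level. To follow a policy $\pi$, the agent would like to keep its level equal to the conditional risk of $\pi$. It may add a martingale error to this level, since that does not change expectations. If $\pi$ has memory $\mu$, its conditional risk takes at most $N=n\mu$ values. These values depend on $\pi$, so we need one grid that serves all processes with $N$ values.

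For a process $X=(X_t)_{t\ge0}$ in $\R^k$, adapted to a filtration of finite $\sigma$-algebras $\F_t$, we write $\Delta_tX=X_{t+1}-X_t$ and define its \emph{drift} as
\[
V(X)=\E\sum_{t\ge0}\bigl|\E[\Delta_tX\mid\F_t]\bigr|.
\]

\begin{theorem}[Universal grid]\label{thm-grid}
For all $k,N\ge1$ and $\eta\in(0,1/2]$, there is a set $G_k(N,\eta)\subseteq\R^k$ with at most
\[
C_k\,N\,(\log 4N)^{k^2-1}\,\eta^{-3k^2}
\]
points in each unit ball, and with the following property. Let $X$ be an adapted process with finite drift, whose values lie in a set of at most $N$ points and of diameter at most $1$. Then, using additional random choices, one can construct a martingale $M$ with $\E[M_0\mid\F_0]=0$ and $|M_0|\le\eta$ such that, for all $t$,
\[
X_t+M_t\in G_k(N,\eta),\qquad |\Delta_tM|\le\eta,\qquad \E|M_t|^2\le\eta^2(1+V(X)).
\]
\end{theorem}

Each additional choice is made with fresh randomness, and its outcome is then added to the filtration. This does not change the conditional law of the future of the original process.

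In dimension one, an evenly spaced grid with $O(N/\eta^2)$ points per unit length works. A product of $k$ such grids would give a shield with about $n^{k+1}$ states. The saving comes from the fact that a martingale with few values cannot move finely in all directions at once. Around each value we find a scale at which the motion is typically close to a hyperplane. A coarse grid suffices across that hyperplane, and along it we use induction on $k$.

\subsection{The Shield: Safety and Optimality Guarantees}
Fix $\mu\ge1$ and $\epsilon\in(0,1/2]$ such that some policy has margin $\epsilon$, and let
\[
\kappa=\frac1{\lceil 2k/\epsilon\rceil},\qquad B=\frac{2k}\epsilon,\qquad \eta=\frac{\epsilon^2}{16B},\qquad \mathcal G=2B\cdot\bigl(G_k(n\mu,\eta)\cap\mathbb B(0,1)\bigr).
\]
The \emph{excess risk} $f^\pi(s)\ge0$ of a policy is defined by $\rho^\pi(s)=\beta(s)+d\odot f^\pi(s)$. Let $\Lambda=\{0,\kappa,2\kappa,\dots,1\}^k$. For each $\lambda\in\Lambda$, Fact \ref{fact} gives a deterministic memoryless \emph{backup policy} $\pi_\lambda$ that minimizes $\lambda\cdot f^\pi(s)$ for all $s$. Let $\mathcal Y(s)$ be the set of vectors that are at least some convex combination of the vectors $f^{\pi_\lambda}(s)$.

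\begin{definition}[The Shield]
The shield $\Sh$ has the following states, each with a level $\ell\in\R^k$:
\begin{itemize}
\item the initial state $\qinit$, with level $p$;
\item the states $(s,y)$ for $s\in S$ and $y\in\mathcal G\cap\mathcal Y(s)$, with level $\beta(s)+d\odot y$;
\item the states $(s,\pi_\lambda)$ for $s\in S$ and $\lambda\in\Lambda$, with level $\rho^{\pi_\lambda}(s)$.
\end{itemize}
We let $\sigma(s,\cdot)=s$, and $D(q)$ is the set of all moves at $q$ with $\E\,\ell(q')\le\ell(q)$.
\end{definition}

\begin{theorem}[Safety guarantee]\label{thm-safe}
Every $D(q)$ is nonempty, and $\Sh$ is a safe shield with at most $C_k\,\epsilon^{-9k^2}\mu\,n^2(\log n\mu)^{k^2-1}$ states.
\end{theorem}

\begin{theorem}[Permissiveness guarantee]\label{thm-perm}
Let $\pi$ be a policy of $\M$ with memory $\mu$ and margin $\epsilon$. Some policy of $\Sh$ can be coupled with $\pi$ so that, with probability at least $1-\epsilon$, the two produce the same infinite path in $\M$.
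\end{theorem}

Optimal policies may need to count time, because the reward is discounted and the risk is not. At a small loss, a random clock whose size does not depend on $\gamma$ can replace this counter. Together with Theorem \ref{thm-perm}, this gives our main result.

\begin{assumption}[Slater's condition]\label{slater}
Some policy has margin $\zeta\in(0,1]$.
\end{assumption}

For $k=1$ this always holds with $\zeta=1$, since a policy of minimal risk has margin $1$.

\begin{theorem}[Optimality-preserving guarantee]\label{thm-opt}
Under Assumption \ref{slater}, for every $\epsilon\in(0,1)$ there is a safe shield for $\M$ with at most
\[
C_k\,(\epsilon\zeta)^{-12k^2}\;n^2\,(\log n)^{k^2-1}
\]
states that is $\epsilon$-optimal for every task. In particular, for $k=1$ and any feasible threshold, $O(n^2\epsilon^{-12})$ states suffice.
\end{theorem}

\paragraph{Discussion.}
The bound does not involve the discount factor. It involves the transition probabilities and the thresholds only through the relative margin $\zeta$, and for $k=1$ not at all. The grid $\mathcal G$ is explicit and depends on $\M$ only through $n$. The rest of the construction amounts to solving and evaluating $|\Lambda|$ unconstrained problems on $\M$, and $|\Lambda|$ does not depend on $n$. We have not optimized the exponents of $\epsilon$ and $\log n$. Our measure of size is the number of states: each $D(q)$ is given by polynomially many linear constraints, but it may have exponentially many vertices.

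\section{Lower Bounds}
The next theorem applies to every shield in the sense of Definition \ref{def-finite}.

\begin{theorem}[Size lower bounds]\label{thm-lower}
Let $k=1$, $p=1/2$ and $\epsilon_0=1/4000$. There is a constant $c>0$ such that each of the following holds for infinitely many $n$.
\begin{enumerate}
\item There is an MDP with $n$ states and at most two actions per state, for which every safe shield that is $\epsilon_0$-optimal for all tasks has at least $c\,n^2/\log^3n$ states.
\item There is an MDP with $n$ states for which every safe shield that is $\epsilon_0$-optimal for all tasks with $T=\emptyset$ has at least $c\,n^{7/6}$ states.
\end{enumerate}
\end{theorem}

Both MDPs simulate a random walk on $\{0,\dots,m\}$ whose right end is unsafe. Between two steps of the walk, the agent passes through one of many \emph{checkpoints}. The task decides which checkpoints stand for which position. Since the shield does not know the task, it needs about $m$ states per checkpoint.

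\section{Conclusion}
Safety levels can be restricted to $n\polylog n$ values per state, with no loss of safety and an arbitrarily small fixed loss of reward, for any horizon and any fixed number of constraints. The resulting size is optimal up to logarithmic factors. If tasks have rewards in $[0,1]$ and no terminal states, we have only placed the optimal exponent between $7/6$ and $2$. The best dependence on $k$ also remains open.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm-grid}}
Let $\mathcal X$ be the set of values of $X$, and write $V=V(X)$. We use three tools.

First, to \emph{round} a number $x$ to $\delta\Z$ is to replace it at random by one of its two neighbours in $\delta\Z$, with mean $x$. The error is at most $\delta$, and its variance is at most $\delta\cdot\mathrm{dist}(x,\delta\Z)$.

Second, let $\psi$ be a convex function with chosen subgradients $\psi'(x)$, and let
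\[
b_\psi(x,x')=\psi(x')-\psi(x)-\psi'(x)\cdot(x'-x)\ge0 .
\]
If $|\psi'|\le a$ on $\mathcal X$, then
\begin{equation}\label{eq-bregman}
\E\sum_t b_\psi(X_t,X_{t+1})\le a(1+V).
\end{equation}
Indeed, the values of $\psi$ telescope to at most $a$, and the linear terms contribute at most $aV$ in expectation. Taking $\psi(x)=|x-x^\ast|^2$ with $x^\ast\in\mathcal X$ gives
\begin{equation}\label{eq-qv}
\E\sum_t|\Delta_tX|^2\le2(1+V).
\end{equation}

The third tool is a convex function with a small gradient that is curved near each of a given set of points.

\begin{lemma}\label{lem-convex}
Let $Z\subseteq\R^k$ be finite and nonempty, and let $r>0$. There are a smooth convex function $\psi$ with $|\nabla\psi|\le C_k\,r|Z|^{1/k}$, and positive semidefinite matrices $A_z$ with $\tr A_z\ge1$, such that $\nabla^2\psi\succeq A_z$ on $\mathbb B(z,3r)$ for every $z\in Z$.
\end{lemma}
\begin{proof}
By the scaling $\psi\mapsto r^2\psi(\cdot/r)$ we may assume $r=1$. Choose $2|Z|$ distinct points $g\in\Z^k$ of norm at most $C_k|Z|^{1/k}$. Match them with two copies of $Z$ so as to maximize the sum of $g\cdot z$ over the matched pairs. By duality for the assignment problem, there are numbers $w_g$ such that both points $g_z,g_z'$ matched with $z$ maximize $g\cdot z-w_g$. The convex function $\varphi(x)=\max_g(g\cdot x-w_g)$ therefore has $g_z$ and $g'_z$ as subgradients at $z$, and $|g_z-g_z'|\ge1$.

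Let $\varphi_s(x)=\E\,\varphi(x+s\xi)$, where $\xi$ is a standard Gaussian vector. This function is smooth and convex, with gradient at most $C_k|Z|^{1/k}$. Gaussian integration by parts and the monotonicity of subgradients give
\[
\tr\nabla^2\varphi_1(z)=\E[\xi\cdot\nabla\varphi(z+\xi)]\ge\E\max(\xi\cdot g_z,\ \xi\cdot g'_z)\ge1/\sqrt{2\pi}.
\]
If $|x-z|\le3$, the density of $x+2\xi$ is everywhere at least $c=2^{-k}e^{-9/4}$ times that of $z+\xi$. The distributional Hessian of $\varphi$ is a positive semidefinite measure, so $\nabla^2\varphi_2(x)\succeq c\,\nabla^2\varphi_1(z)$. Take $\psi=\sqrt{2\pi}\,\varphi_2/c$ and $A_z=\sqrt{2\pi}\,\nabla^2\varphi_1(z)$.
\end{proof}

We now prove the theorem by induction on $k$.

\paragraph{The case $k=1$.}
Let $\delta=\eta^2/(2N)$ and $G_1(N,\eta)=\delta\Z$. Take $\psi(x)=\sum_{z\in\mathcal X}|x-z|$ and $\psi'(x)=\sum_{z\in\mathcal X}\mathrm{sign}(x-z)$, with $\mathrm{sign}(0)=0$. For $x\in\mathcal X$, the term $z=x$ shows that $b_\psi(x,x')\ge|x'-x|$. Hence $\E\sum_t|\Delta_tX|\le N(1+V)$ by \eqref{eq-bregman}. Obtain $Y_0$ by rounding $X_0$, and $Y_{t+1}$ by rounding $Y_t+\Delta_tX$. Then $M=Y-X$ is a martingale whose initial value and increments are at most $\delta$, and
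\[
\E M_t^2\le\delta^2+\delta N(1+V)\le\eta^2(1+V).
\]

\paragraph{The grid for $k\ge2$.}
Let $\alpha=c_k\eta$, where $c_k\in(0,1]$ is fixed at the end. Put $L=\log4N$ and $K=(L/\alpha^2)^k$. A \emph{scale} is a number $r\in\{2^j:j\in\Z\}$ with
\[
\tfrac12(KN)^{-1/k}<r\le K^{-1/k}=\alpha^2/L .
\]
There are at most $L$ scales. For each of them, let $N_r=\min(N,\lfloor2^kKNr^k\rfloor)\ge1$. Let $\mathcal V$ be an $\alpha$-net of the unit sphere with at most $(3/\alpha)^k$ points. For $v\in\mathcal V$, let $O_v$ be an orthogonal map sending the last basis vector to $v$. Define
\[
G_k(N,\eta)=\bigcup_{r}\bigcup_{v\in\mathcal V}O_v\Bigl(2r\,G_{k-1}(N_r,\alpha)\times\alpha^2r\,\Z\Bigr).
\]
A unit ball of $\R^{k-1}$ is covered by $C_kr^{-(k-1)}$ balls of radius $2r$. So each member of the union has at most $C_k\,r^{-k}\alpha^{-2}N_r\,L^{(k-1)^2-1}\alpha^{-3(k-1)^2}$ points in a unit ball. Since $r^{-k}N_r\le2^kKN$, the union has at most
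\[
C_k\,N\,L^{k^2-k+1}\,\alpha^{-(3k^2-3k+5)}\le C_k\,N\,L^{k^2-1}\alpha^{-3k^2}
\]
points in a unit ball, as required.

\paragraph{Phases.}
For $x\in\mathcal X$, let $r(x)$ be the largest $r\in\{2^j:j\in\Z\}$ with $|\mathcal X\cap\mathbb B(x,r)|\ge KNr^k$. The left side lies between $1$ and $N$, so $r(x)$ exists and is a scale. The inequality fails at $2r(x)$, so $|\mathcal X\cap\mathbb B(x,r(x))|\le N_{r(x)}$.

Let $\tau_0=0$. If $\tau_j<\infty$, let $x_j=X_{\tau_j}$ and $r_j=r(x_j)$, and let $\tau_{j+1}$ be the first later time at which $X$ is outside $\mathbb B(x_j,r_j)$. Sums over $j$ range over the indices for which the terms are defined. The sampled process $j\mapsto X_{\tau_j\wedge t}$ has drift at most $V$. Applying \eqref{eq-qv} to it and letting $t\to\infty$ gives $\E\sum_j|x_{j+1}-x_j|^2\le2(1+V)$. A phase that ends has $r_j<|x_{j+1}-x_j|$, and at most one phase does not end. Therefore
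\begin{equation}\label{eq-radii}
\E\sum_jr_j^2\le3(1+V).
\end{equation}

For $t\ge\tau_j$, let $X^j_t=X_{t\wedge(\tau_{j+1}-1)}$. This adapted process copies $X$, except that it freezes instead of leaving $\mathbb B(x_j,r_j)$. Let $\E_j$ denote expectation given the past at the start of phase $j$, including all choices made for earlier phases. Let $V_j$ be the drift of $X^j$ under $\E_j$. The omitted exit step has length at most $2|x_{j+1}-x_j|$, so
\[
V_j\le\E_j\Bigl[\sum_{\tau_j\le t<\tau_{j+1}}\bigl|\E[\Delta_tX\mid\F_t]\bigr|+2|x_{j+1}-x_j|\,1_{\tau_{j+1}<\infty}\Bigr].
\]
Multiply by $r_j$, and use $r_j\le1$ in the first term and $r_j<|x_{j+1}-x_j|$ in the second. This gives
\begin{equation}\label{eq-drifts}
\E\sum_jr_jV_j\le5(1+V).
\end{equation}

\paragraph{Phases are nearly flat on average.}
Let $\Gamma_j=\E_j\sum_{t\ge\tau_j}(\Delta_tX^j)(\Delta_tX^j)^\top$. By \eqref{eq-qv}, $\E\sum_j\tr\Gamma_j\le2(1+V)$. We show that the smallest eigenvalues have a much smaller sum.

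Fix a scale $r$ taken by some point of $\mathcal X$. Let $Z$ be a maximal subset of $\{x\in\mathcal X:r(x)=r\}$ whose points are more than $2r$ apart. The balls $\mathbb B(z,r)$, $z\in Z$, are disjoint and each contains at least $KNr^k$ points of $\mathcal X$. Hence $r|Z|^{1/k}\le K^{-1/k}=\alpha^2/L$. Take $\psi$ and $A_z$ from Lemma \ref{lem-convex}. If $r_j=r$, then $\mathbb B(x_j,r)\subseteq\mathbb B(z,3r)$ for some $z\in Z$ determined by $x_j$. By Taylor's formula, each step $\Delta$ of $X$ inside this ball contributes at least $\frac12\Delta^\top A_z\Delta$ to the sum in \eqref{eq-bregman}. So phase $j$ contributes, in conditional expectation, at least $\frac12\tr(A_z\Gamma_j)\ge\frac12\lambda_{\min}(\Gamma_j)$. All other terms of that sum are nonnegative, so
\[
\E\sum_{j:\,r_j=r}\lambda_{\min}(\Gamma_j)\le C_k\frac{\alpha^2}{L}(1+V).
\]
Choose $v_j\in\mathcal V$ within $\alpha$ of a unit eigenvector for $\lambda_{\min}(\Gamma_j)$. Then $v_j^\top\Gamma_jv_j\le2\lambda_{\min}(\Gamma_j)+2\alpha^2\tr\Gamma_j$. Summing over the at most $L$ scales, we obtain
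\begin{equation}\label{eq-flat}
\E\sum_jv_j^\top\Gamma_jv_j\le C_k\alpha^2(1+V).
\end{equation}

\paragraph{The martingale.}
We construct an error martingale for each phase in turn. Let $e_j$ be the sum of the final errors of the earlier phases, and write $O_{v_j}^{-1}(X^j_t+e_j)=(\tilde X_t,u_t)\in\R^{k-1}\times\R$.

Given the past at the start of the phase, $\tilde X/(2r_j)$ takes at most $N_{r_j}$ values, in a set of diameter at most $1$, and has drift at most $V_j/(2r_j)$. The induction hypothesis, rescaled by $2r_j$, gives a martingale $\tilde M$ of conditional mean zero with $\tilde X_t+\tilde M_t\in2r_jG_{k-1}(N_{r_j},\alpha)$ and
\[
\E_j|\tilde M_t|^2\le4\alpha^2r_j^2+2\alpha^2r_jV_j .
\]
In the last coordinate we follow only the drift. Obtain $w_{\tau_j}$ by rounding $u_{\tau_j}$ to $\alpha^2r_j\Z$, and $w_{t+1}$ by rounding $w_t+\E[\Delta_tu\mid\F_t]$ to the same set. Then $w-u$ is the sum of the rounding errors minus the martingale part of $u$. It is a martingale of conditional mean zero, and
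\[
\E_j(w_t-u_t)^2\le\alpha^4r_j^2+\alpha^2r_jV_j+v_j^\top\Gamma_jv_j .
\]

Let $M^j$ be zero before $\tau_j$, equal to $O_{v_j}(\tilde M_t,w_t-u_t)$ for $\tau_j\le t\le\tau_{j+1}$, and constant afterwards. Then $M=\sum_jM^j$ is a martingale with $\E[M_0\mid\F_0]=0$. For $\tau_j\le t<\tau_{j+1}$,
\[
X_t+M_t=X^j_t+e_j+M^j_t=O_{v_j}(\tilde X_t+\tilde M_t,\,w_t)\in G_k(N,\eta).
\]
Each $M^j$ has mean zero given the earlier phases, so the $M^j_t$ are orthogonal in $L^2$. By \eqref{eq-radii}, \eqref{eq-drifts} and \eqref{eq-flat}, $\E|M_t|^2\le C_k\alpha^2(1+V)$. The initial value and the increments of $M^j$ are at most $7r_j\le7\alpha$, and at most two phases contribute to a step of $M$. A small enough $c_k$ gives all the stated bounds. \qed

\subsection{Proof of Theorem \ref{thm-safe}}
\begin{lemma}\label{lem-backup}
If $f=f^\pi(s)$ for some policy $\pi$, then $f+\kappa|f|_1\one\in\mathcal Y(s)$.
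\end{lemma}
\begin{proof}
The set $\mathcal Y(s)$ is closed, convex and upward closed. If the claim fails, separation gives a probability vector $w$ with $w\cdot f+\kappa|f|_1<w\cdot f^{\pi_\lambda}(s)$ for all $\lambda\in\Lambda$. Take $\lambda\in\Lambda$ with $w\le\lambda\le w+\kappa\one$. Excess risks are nonnegative, so
\[
w\cdot f^{\pi_\lambda}(s)\le\lambda\cdot f^{\pi_\lambda}(s)\le\lambda\cdot f\le w\cdot f+\kappa|f|_1,
\]
a contradiction.
\end{proof}

Let $q$ be a shield state and $s=\sigma(q)$. The move that plays $\pi_\lambda(s)$ and goes to $(s',\pi_\lambda)$ has expected level $\rho^{\pi_\lambda}(s)$. It is allowed at $(s,\pi_\lambda)$. A mixture of such moves is allowed at $(s,y)$, since $y\in\mathcal Y(s)$. The same holds at $\qinit$, because Lemma \ref{lem-backup}, applied to a policy with margin $\epsilon$, gives $\one\in\mathcal Y(\sinit)$. So every $D(q)$ is nonempty.

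Every shield state satisfies $\ell_i(q)\ge\beta_i(\sigma(q))\ge1_{U_i}(\sigma(q))$. Under any policy of the shield, we therefore have
\[
\Pr(\sigma(q_t)\in U_i)\le\E\,\ell_i(q_t)\le p_i .
\]
These events increase with $t$, so the policy is safe. Finally, there are at most $1+n(|\mathcal G|+|\Lambda|)$ states, and the size bound follows from Theorem \ref{thm-grid} with $\eta=\epsilon^3/(32k)$. \qed

\subsection{Proof of Theorem \ref{thm-perm}}
Run $\pi$, with the filtration generated by its states, actions and memory values. Let $\rho_t$ be its conditional risk vector at time $t$, and write $\rho_t=\beta(s_t)+d\odot f_t$. The process $\rho_t$ is a martingale and $\beta(s_t)$ is a submartingale, so each coordinate of $f_t$ is a nonnegative supermartingale. The same holds for
\[
h_t=f_t+\kappa|f_t|_1\one .
\]
The vector $h_t$ is a function of the state and the memory, and $h_t\in\mathcal Y(s_t)$ by Lemma \ref{lem-backup}. The margin gives $\E f_0\le(1-\epsilon)\one$, hence $\E h_0\le(1-\epsilon/2)\one$.

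\paragraph{Tracking $h$.}
Let $\tau$ be the first time at which $|h_t|_1>B$. By optional stopping, $\E[\,|h_\tau|_1\,1_{\tau<\infty}]\le k$, so $\Pr(\tau<\infty)\le k/B=\epsilon/2$. With the convention $h_{-1}=0$, let
\[
X_t=\frac1{2B}\Bigl(h_{t\wedge(\tau-1)}+\frac\epsilon2\one\Bigr).
\]
This process takes at most $n\mu$ values, since $h_{-1}$ is used only if some value of $h$ is excluded. Its values have diameter at most $1$. The drift of $h$ is at most $\E|h_0|_1\le k$, and the omitted step has length at most $2|h_\tau|_1$. Thus $V(X)\le3k/(2B)\le1$.

Take $M$ from Theorem \ref{thm-grid}, and let
\[
e_t=2BM_t,\qquad y_t=h_t+\frac\epsilon2\one+e_t .
\]
The initial value and the increments of $e$ are at most $2B\eta\le\epsilon/4$. By Doob's inequality,
\[
\Pr\Bigl(\sup_t|e_t|>\frac\epsilon4\Bigr)\le\frac{16}{\epsilon^2}\cdot8B^2\eta^2\le\frac\epsilon2 .
\]
Let $\theta$ be the minimum of $\tau$ and the first time at which $|e_t|>\epsilon/4$. Then $\Pr(\theta<\infty)\le\epsilon$. For $t\le\theta$ we have $|e_t|\le\epsilon/2$, so $y_t\ge h_t$ and $y_t\in\mathcal Y(s_t)$. For $t<\theta$ we also have $y_t=2B(X_t+M_t)$ and $|y_t|\le2B$, so $y_t\in\mathcal G$.

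\paragraph{The run of the shield.}
For $t<\theta$, follow $\pi$ and let $q_t=(s_t,y_t)$. At time $\theta$, draw $\lambda$ from a distribution under which the mean of $f^{\pi_\lambda}(s_\theta)$ is at most $y_\theta$. For $t\ge\theta$, follow $\pi_\lambda$ and let $q_t=(s_t,\pi_\lambda)$. Up to time $\theta$, the process
\[
\beta(s_t)+d\odot y_t=\rho_t+\Bigl(\kappa|f_t|_1+\frac\epsilon2\Bigr)d+d\odot e_t
\]
is a supermartingale, with initial mean at most $p$. The draw of $\lambda$ does not increase the expected level, and afterwards the level is a martingale. Hence $\E\,\ell(q_0)\le p$, and the law of $(a_t,q_{t+1})$ given the entire past lies in $D(q_t)$.

Now replace $q_0$ by $\qinit$. The unconditional law of $(a_0,q_1)$ lies in $D(\qinit)$. For $t\ge1$, the law of $(a_t,q_{t+1})$ given only $\qinit a_0q_1\cdots q_t$ is an average of elements of $D(q_t)$, so it lies in $D(q_t)$. These laws define a policy of the shield that generates the run above. This run agrees with that of $\pi$ on the event $\theta=\infty$. \qed

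\subsection{Proof of Theorem \ref{thm-opt}}
\begin{lemma}\label{lem-clock}
For $\epsilon\in(0,1/2]$ there is $\mu(\epsilon)\le C_k\epsilon^{-3}$ with the following property. For every task and every policy $\pi$, some policy $\pi'$ with memory $\mu(\epsilon)$ satisfies $\rho^{\pi'}(\sinit)\le\rho^\pi(\sinit)$ and $J(\pi')\ge J(\pi)-\epsilon$.
\end{lemma}
\begin{proof}
Let $u_0=\epsilon^2/144$, $u=\max(u_0,1-\gamma)$ and $H=\lceil u_0^{-1}\ln(4/\epsilon)\rceil$. A clock ticks at each step independently with probability $(1-\gamma)/u$. Let $\nu_t$ be the number of ticks before time $t$, and let $W_t=(1-u)^{\nu_t}$. Then $\E W_t=\gamma^t$.

If $u=1-\gamma$, then $W_t=\gamma^t$. Otherwise $u=u_0$ and $\E W_t^2=b^t$, where $b=1-(1-\gamma)(2-u)$. Since $\gamma^2\le b\le\gamma$ and $b-\gamma^2\le(1-\gamma)u$, we have $\mathrm{Var}\,W_t\le(1-\gamma)u\,t\gamma^{t-1}$. By Cauchy--Schwarz,
\[
\sum_{t\ge1}\sqrt t\,\gamma^{(t-1)/2}\le(1-\sqrt\gamma)^{-3/2}\le3(1-\gamma)^{-3/2}.
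\]
In both cases, therefore, $(1-\gamma)\sum_t\E|W_t-\gamma^t|\le3\sqrt{u_0}=\epsilon/4$. The clock stays at each value for an expected time $u/(1-\gamma)$, so also $(1-\gamma)\,\E\sum_tW_t1_{\nu_t\ge H}=(1-u)^H\le\epsilon/4$.

Extend the state of $\M$ by $\min(\nu_t,H)$ and by a bit recording whether $T$ has been visited. In this finite MDP,
\[
\tilde J=(1-\gamma)\,\E\sum_{t<\tau_T}1_{\nu_t<H}\,W_tR(s_t)
\]
is a finite expected total reward, and $|\tilde J-J|\le\epsilon/2$ for every policy. By Fact \ref{fact}, every nonnegative combination of the coordinates of $(\tilde J,-\rho(\sinit))$ is maximized by a deterministic memoryless policy of the extended MDP. By separation, the vector of $\pi$ is at most a convex combination of the vectors of such policies. By Carath\'eodory's theorem, $k+2$ of them suffice. Let $\pi'$ draw one of these at the start, and keep the clock and the bit in its memory. It has memory $2(H+1)(k+2)$ and satisfies both inequalities.
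\end{proof}

Let $\epsilon'=\epsilon\zeta/3$ and $\mu=\mu(\epsilon')$, and take the shield $\mathrm{Sh}_{\epsilon',\mu}(\M)$. By Theorem \ref{thm-safe} it is safe. It has the stated size because $\log n\mu\le C_k(\log n)/\epsilon'$ and $9k^2+3+(k^2-1)\le12k^2$.

Fix a task and a safe policy. With probability $\epsilon/3$, replace this policy at the start by the one in Assumption \ref{slater}. The mixture has margin $\epsilon'$ and loses at most $\epsilon/3$ in return. Lemma \ref{lem-clock} turns it into a policy with memory $\mu$ and the same margin, and loses at most $\epsilon'$. The return of a path lies in $[0,1]$, so Theorem \ref{thm-perm} loses at most another $\epsilon'$. The total loss is at most $\epsilon$. The optimal return of a finite shield is attained, so it is at least $J^\star-\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm-lower}}
Both MDPs have a set $\mathcal C$ of states called checkpoints, and contain many tracks. For an even $m\ge10$, a \emph{track} consists of states $c_0,\dots,c_m$ called \emph{cores}, disjoint sets $\mathcal C_0,\dots,\mathcal C_m\subseteq\mathcal C$, and prescribed actions. An agent that takes the prescribed actions \emph{follows} the track, and its run is as follows. Its first core is $c_{m/2}$. At $c_i$ with $0<i<m$, a \emph{round} begins: the environment draws a fair sign $\xi$ and a uniform checkpoint of $\mathcal C_{i+\xi}$, and the agent is led through this checkpoint to $c_{i+\xi}$ in a bounded number of steps. The end $c_0$ is absorbing and safe, and the end $c_m$ is absorbing and unsafe. No other state on the track is unsafe. Following a track thus has risk $1/2$ and is safe.

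Fix a safe shield. Let $y(q)\in[0,m]$ be $m$ times the maximal risk over all policies of the shield started at $q$. A checkpoint $s$ \emph{offers} $j\in\{0,\dots,m\}$ if $\lfloor y(q)\rfloor=j$ for some $q$ with $\sigma(q)=s$. Call $j$ \emph{common} if at least $|\mathcal C|/8$ checkpoints offer it, and \emph{rare} otherwise. A track is \emph{typical} if, for every $i$ and every rare $j$, at most a quarter of $\mathcal C_i$ offers $j$.

\begin{lemma}\label{lem-track}
If some policy of the shield follows a typical track to one of its ends with probability at least $1-\delta$, where $\delta=10^{-3}$, then $|Q|\ge m|\mathcal C|/2560$.
\end{lemma}
\begin{proof}
Stop the run at the almost surely finite time $\tau$ at which it has left the track or reached an end. Let $X_t$ be $m/2$ plus the sum of the signs drawn so far, and let $Y_t=y(q_t)$. Then $X$ is a martingale, $Y$ is a supermartingale, and $Y_0\le m/2$ by safety. So $Z=Y-X$ is a supermartingale with $Z_0\le0$ and $|Z|\le m$. If the track is followed to an end, then $Z_\tau=0$.

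Sample the run at time $0$, at the beginning of each round, at each checkpoint, and at $\tau$. Expanding $Z_\tau^2$ along these times gives
\[
\E\sum(\Delta Z)^2\le\E Z_\tau^2+2m\,(Z_0-\E Z_\tau)\le3\delta m^2 .
\]
Call a round \emph{good} if the agent follows the track up to its checkpoint, and the change of $Y$ between the core and the checkpoint is within $1/2$ of $\xi$. Apart from the last round, a round that is not good has $|\Delta Z|>1/2$. So the expected number of rounds that are not good is at most $1+12\delta m^2$. The expected number of all rounds is $\E(X_\tau-m/2)^2\ge(1-\delta)m^2/4$.

Condition on the past at the beginning of a round and on $\xi$. If the round is good, $\lfloor Y\rfloor$ at its checkpoint is one of two known integers. The checkpoint is uniform in $\mathcal C_{i+\xi}$ and the track is typical. So the probability that the round is good and this integer is rare is at most $1/2$. The expected number of good rounds for which this integer is common is therefore at least
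\[
(1-\delta)m^2/8-1-12\delta m^2\ge m^2/10 .
\]

Let $m'$ be the number of common integers, and let $I$ be the union of the intervals $[j-\frac32,j+\frac52]$ over common $j$. The function $\psi(y)=\int_I\max(u-y,0)\,du$ is convex, nonincreasing and $4m'$-Lipschitz, with $\psi''=1_I$ almost everywhere. Since $Y$ is a supermartingale and $\psi'\le0$, the expected sum of $b_\psi$ along the sampled values of $Y$ is at most $\E\psi(Y_\tau)-\psi(Y_0)\le4m'm$. In each round counted above, $Y$ moves by at least $1/2$ along a segment contained in $I$, which contributes at least $1/8$ to this sum. Hence $m'\ge m/320$. Each common integer accounts for at least $|\mathcal C|/8$ shield states, and different integers account for different states.
\end{proof}

\paragraph{Part 1.}
Let $F=\lceil64\ln(m+1)\rceil+1$ and $N=(m+1)F$. There is an acyclic network with $N$ inputs, $N$ outputs, out-degree at most two and $O(N\log N)$ vertices, in which every bijection from inputs to outputs is realized by vertex-disjoint paths. This is the Bene\v{s} network \cite[Section 3.2]{Leighton} for the next power of two, restricted to the vertices on paths between $N$ of its inputs and $N$ of its outputs. We add a vertex in the middle of each edge.

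The MDP consists of cores $c_0,\dots,c_m$, with $\sinit=c_{m/2}$, and two copies of this network. The outputs of the first copy are the inputs of the second, and they are the checkpoints. The inputs of the first copy and the outputs of the second are labelled by the pairs $(i,a)$ with $0\le i\le m$ and $1\le a\le F$. For $0<i<m$, the only action at $c_i$ leads to a uniform input $(i\pm1,a)$. Inside the networks, the agent chooses an outgoing edge. The output $(i,a)$ leads to $c_i$. The two ends are absorbing and only $c_m$ is unsafe. We have $m\le n=O(m\log^2m)$.

A bijection $\omega$ from labels to checkpoints defines a track. Its prescribed actions follow disjoint paths realizing $\omega$ in the first copy and $\omega^{-1}$ in the second, and $\mathcal C_i=\{\omega(i,a):1\le a\le F\}$. Let $\omega$ be uniform. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, a given $i$ and a given rare $j$ violate typicality with probability at most $e^{-2F/64}<(m+1)^{-2}$. So some track is typical.

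Give reward $1$ to $c_0$ and $c_m$ and reward $0$ elsewhere, and let $T$ consist of the network vertices off this track. Following the track is safe, so $J^\star\ge1-\epsilon_0$ when $\gamma$ is close enough to $1$. Any deviation enters $T$, so the return of a policy is at most its probability of following the track to an end. An $\epsilon_0$-optimal shield therefore satisfies the hypothesis of Lemma \ref{lem-track}, and
\[
|Q|\ge mN/2560=\Omega(m^2\log m)=\Omega(n^2/\log^3n).
\]

\paragraph{Part 2.}
Let $m+1\ge27$ be a power of $3$, and let $F$ be the least power of $3$ with $F\ge(m+1)m^2/\epsilon_0^2$. The checkpoints are the $F^2$ points of the affine plane over the field with $F$ elements. Split each class of $F$ parallel lines into groups of $m+1$ lines. Each group $\mathcal C_0,\dots,\mathcal C_m$ is a track with its own cores, one for each line. From $c_i$ with $0<i<m$, the next state is uniform in $\mathcal C_{i-1}\cup\mathcal C_{i+1}$. At a checkpoint, the agent chooses a line through it and moves to the core of that line. At $\sinit$, it chooses a track and moves to its core $c_{m/2}$. All ends are absorbing, and the unsafe states are the cores $c_m$. We have $n=2F^2+F+1=\Theta(m^6)$.

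Fix a rare $j$, and let $\vartheta<1/8$ be the fraction of checkpoints that offer it. Two distinct random points of a uniform line form a uniform pair of distinct points of the plane. So the fraction of a uniform line that offers $j$ has mean $\vartheta$ and variance at most $\vartheta/F$. By Chebyshev's inequality, it exceeds $1/4$ with probability at most $8/F$. A uniform track thus fails to be typical with probability at most $8(m+1)^2/F<1$. Fix a typical track.

Give reward $1$ to its two ends and reward $0$ elsewhere, and let $T=\emptyset$ and $\gamma=1-\epsilon_0/m^2$. Following the track reaches an end after $1+m^2/2\le m^2$ steps on average, so $J^\star\ge1-\epsilon_0$. A run that has left the track can earn reward only after a step from a core of another track to a checkpoint of the fixed track. Every line of another track contains at most $m+1$ such checkpoints. So a step of this kind occurs at any given time $t$ with probability at most $(m+1)/F$, and the return after it is at most $\gamma^t$. Runs that leave the track therefore contribute at most
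\[
\frac{m+1}{F(1-\gamma)}\le\epsilon_0
\]
to the return of any policy. In an $\epsilon_0$-optimal shield, some policy must then follow the track to an end with probability at least $1-3\epsilon_0$. Lemma \ref{lem-track} gives $|Q|\ge mF^2/2560=\Omega(n^{7/6})$. \qed

\end{document}
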